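\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Patched Attention Beyond Compactness:\\
Shifted Windows Approximate Darcy Flow\\ in Every Medium of Bounded Contrast}
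\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal approximation theorem for transformer neural operators holds on compact sets of inputs, which excludes media with structure on arbitrarily many scales. We study Darcy flow on the torus over all measurable symmetric coefficients of contrast at most $\kappa$. The model is a hierarchical transformer with shifted windows, weights shared between scales, one extra learned token per window, and no layer normalization. For fixed $\kappa$ and dimension we construct $\mathrm{polylog}(1/\epsilon)$ weights with which a single encoder--decoder pass, in exact arithmetic, returns the finite element solution to accuracy $\epsilon$ in $H^1$, for every such coefficient and on every dyadic mesh. The network has a continuum limit, which approximates the solution operator uniformly on this noncompact class. With a larger bottleneck, the architecture uniformly approximates every $L^2$-valued operator that is uniformly continuous in the metric of homogenization. The shift is necessary. Without it, in dimension $d\ge2$, a single encoder--decoder on $N$ patches needs width of order at least $(\log N)^{d-1}$ to get below a fixed error, for any fixed bottleneck resolution, even if its layers are arbitrary continuous maps.
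\end{abstract}

\section{Introduction}

The parameters of a neural operator are meant to describe a continuum problem, whatever mesh is used. \citet{ckls} put attention in this form, both for tokens that are points and for tokens that are patches of a function. They proved universality of the pointwise model on compact sets, using attention whose queries and keys vanish. They asked for an approximation theory of patch-based models, and for an understanding of the difficulties caused by patch boundaries.

One of their main test problems is Darcy flow. We pose it on $\T^d=\R^d/\Z^d$, $d\ge 2$. Given $g\in L^2(\T^d;\R^d)$, let $u=\sG^\dagger(a,g)$ be the mean-zero function in $H^1(\T^d)$ with
\begin{equation}\label{eq:darcy}
\int_{\T^d}a\nabla u\cdot\nabla v=\int_{\T^d}g\cdot\nabla v\qquad\text{for all }v\in H^1(\T^d).
\end{equation}
For $\kappa>1$, the natural class of coefficients is
\[
\cA_\kappa=\bigl\{a:\T^d\to\R^{d\times d}\text{ measurable and symmetric},\ \ \kappa^{-1}\Id\le a\le\Id\bigr\}.
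\]
This setting contains the cell problems of homogenization. By reflection it also contains the Dirichlet problem on a cube with a scalar coefficient.

The class $\cA_\kappa$ is not compact in any $L^p$. Passing to a compact subset amounts to fixing, for each accuracy, a length below which the medium may be averaged. A theorem on such a subset gives no guarantee when a finer mesh reveals new microstructure. We therefore ask for a stronger form of discretization invariance: \emph{can one finite set of weights be accurate for every medium in $\cA_\kappa$, at every resolution?} Such a network has to homogenize across an unbounded number of scales, with no periodicity or scale separation, and its errors must not accumulate from scale to scale.

The three architectures of \citet{ckls} cannot do this (Remark~\ref{rem:laminate}). We apply patching recursively, and find that the answer depends on the treatment of patch boundaries. It is negative if attention always respects these boundaries. It is positive, with very few parameters, if some attention windows are shifted across them.

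\subsection{Literature Review}

\textbf{Approximation on Compact Sets} The general theorems of \citet{kovachki} and \citet{lls} are stated for compact sets of inputs. For transformers, \citet{furuya} treat rough inputs through mollification, and \citet{yan} give rates for H\"older continuous operators. For elliptic cell problems, \citet{bhattacharya} prove universality on sets of possibly discontinuous coefficients that are compact in $L^2$. \citet{marcati} obtain networks of polylogarithmic size for analytic coefficients. We obtain polylogarithmic size with no regularity assumption.

\textbf{Networks that Emulate Solvers} The closest positive results unroll an iterative method. \citet{heiss} emulate multigrid cycles by convolutional networks, with a parameter bound that grows with the number of mesh levels; see also \citet{mgno}. \citet{nguyen} emulate the FFT iteration of \citet{moulinec} and, like us, assume only bounded contrast. Their operator is supplied with the exact Green multiplier at all frequencies and applies it repeatedly. Our network has finitely many weights in all, acts on windows of $2^d$ tokens, and visits each scale once in each direction.

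\textbf{Hierarchical Transformers} Shifted windows and patch merging come from the Swin transformer \citep{swin}, and the encoder--decoder form from \citet{swinunet}. Hierarchical attention is applied to PDEs by \citet{hano} and \citet{poseidon}. \citet{hiera} report that shifts can be dropped in vision tasks. Our extra token is similar to the registers of \citet{darcet}.

\textbf{Renormalization} \citet{king} computes effective permeabilities by repeatedly replacing a block of cells with one cell. Our lower bound concerns schemes with this block structure, for any continuous rule and any number of variables per cell. The benefit of acting across block boundaries has an analogue in entanglement renormalization \citep{vidal}. Elimination of scales one at a time is the basis of wavelet homogenization and related solvers \citep{brewster,dorobantu,gines,owhadi}. Our recursion belongs to this family and is close in spirit to the non-standard form of \citet{bcr}. We apply it to powers of the preconditioned operator of \citet{bpx}, so that the bandwidth is bounded without truncation. The stability proof borrows the Carleson measure argument of the $T(1)$ theorem \citep{david}. The use of the Borsuk--Ulam theorem against continuous encodings follows \citet{devore}.

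\subsection{Contributions and Outline}

The results concern the architecture of Section~\ref{sec:arch}, evaluated in exact real arithmetic.
\begin{enumerate}
\item One network with $\mathrm{polylog}(1/\epsilon)$ parameters approximates the Darcy operator on all of $\cA_\kappa$, on every dyadic mesh and in the continuum limit (Theorem~\ref{thm:darcy}).
\item The architecture is universal on $\cA_\kappa$ for operators that are uniformly continuous in the metric of homogenization (Theorem~\ref{thm:ua}).
\item Without shifts, no network is accurate at all resolutions, even for scalar coefficients and one smooth forcing. We bound the error from below in terms of the width and the number of scales (Theorem~\ref{thm:lower}).
\end{enumerate}
Section~\ref{sec:att} defines windowed attention, and Section~\ref{sec:arch} the neural operator. Section~\ref{sec:main} states the theorems. Their proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

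\subsection{Notation}

For $\lambda=(j,z)$ with $z\in\Z^d$, we write $|\lambda|=j$ and call $I_\lambda=2^{-j}(z+[0,1)^d)$ a cell of level $j$. The cells of the torus are indexed by $\Lambda_j=(\Z/2^j\Z)^d$. Functions on $\T^d$ and arrays on $\Lambda_j$ are identified with their periodic extensions. The coordinate vectors are $\be_i$. For functions, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$.

Let $\phi(x)=\prod_i\max(0,1-|x_i|)$, and let $\cS_n$ be the space of continuous periodic functions that are multilinear on each cell of level $n$. We write $\sG^\dagger_n(a,g)$ for the mean-zero Galerkin solution of \eqref{eq:darcy} in $\cS_n$. For each $(a,g)$ it converges in $H^1$ to $\sG^\dagger(a,g)$. The activation $f$ is continuous and not a polynomial.

\section{Windowed Attention}\label{sec:att}

For $j\ge1$, the \emph{aligned windows} of $\Lambda_j$ are the sets $2z+\{0,1\}^d$. The \emph{shifted windows} are their translates by $(1,\dots,1)$. Each family is a partition of $\Lambda_j$. Given an array $v:\Lambda_j\to\R^w$ and a window, we write $v_i$ for the token at offset $i\in\{0,1\}^d$ in that window. We add one learned token $v_*\in\R^w$, the same for all windows.

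\begin{definition}
An attention head with matrices $Q,K,V$ and position bias $b$ is the map
\[
\sA(v)_i=\mathbb{E}_{i'\sim p(\cdot\,;v,i)}[Vv_{i'}],\qquad
p(i';v,i)\propto\exp\bigl(Qv_i\cdot Kv_{i'}+b(i,i')\bigr),\qquad i'\in\{0,1\}^d\cup\{*\}.
\]
A \emph{layer} of width $w$ applies
\[
v_i\leftarrow W_1v_i+\sum_{h=1}^HO_h\sA_h(v)_i,\qquad\text{then}\qquad
v_i\leftarrow W_2v_i+W_3f(W_4v_i+b_1)+b_2,
\]
either in all aligned windows or in all shifted windows. A \emph{block} is a finite composition of layers.
\end{definition}

As in the universality theorem of \citet{ckls}, layer normalization is omitted. A block acts on $\Lambda_j$ for every $j\ge1$ with the same parameters. We use it for two kinds of operation. A \emph{convolution of radius $R$} is a map $v(z)\leftarrow\sum_{|m|_\infty\le R}C_mv(z+m)$ with matrices $C_m$. A \emph{gated product} overwrites a channel of each token with $x\,\sigma_\tau(y)$, where $x,y$ are channels of that token and
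\[
\sigma_\tau(y)=\tau^{-1}\tanh(\tau y),\qquad\tau>0.
\]

\begin{lemma}\label{lem:program}
Any sequence of $L$ gated products and convolutions of radius $R\ge1$ on $w_0$ channels is computed exactly, for all $j\ge1$, by one block with at most $C(Lw_0R)^C$ parameters, where $C=C(d)$. The block uses auxiliary channels that vanish on input and output.
\end{lemma}

\begin{proof}
Make every feed-forward step the identity. Reserve a channel that equals $1$ in $v_*$ and $0$ in all other tokens, and let the other channels of $v_*$ vanish. No value matrix reads the reserved channel.

Let $\omega(i,i')$ be any real matrix indexed by $\{0,1\}^d$. With $Q=K=0$ and small $\eta>0$, a bias produces the probabilities $2^{-d-1}+\eta\,\omega(i,i')$, the remaining mass going to $*$. Subtracting the head with $\omega=0$ and dividing by $\eta$ gives $\sum_{i'}\omega(i,i')Vv_{i'}$. Thus an aligned layer can copy $v(z+\be_l)$ into spare channels at the sites $z$ with $z_l$ even, and a shifted layer can do so at those with $z_l$ odd. The same holds for $-\be_l$ with the parities exchanged. Repetition collects all translates of radius at most $R$. A matrix $W_1$ then combines them and erases the spare channels.

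For a gated product let $K$ read the reserved channel, $Qv_i=-2\tau y_i$ and $Vv_i=x_i$. Take $b(i,*)=0$ and $b(i,i')=\log\pi(i,i')$, where $\pi$ is a positive stochastic matrix. The head returns
\[
\tfrac12(1+\tanh\tau y_i)\sum_{i'}\pi(i,i')x_{i'}.
\]
Let $\sA_1$ use the uniform $\pi$, and let $\sA_2$ use the average of the uniform matrix and the identity. Then $(4\sA_2(v)_i-2\sA_1(v)_i-x_i)/\tau=x_i\sigma_\tau(y_i)$.
\end{proof}

\section{Hierarchical Transformer Neural Operators}\label{sec:arch}

Fix a width $w$, a bottleneck level $j_0\ge0$ and two blocks $\mathsf E,\mathsf D$. At resolution $n>j_0$ there are $N=2^{nd}$ patches. Each is rescaled to the unit cube and lifted by an integral operator:
\[
v_n(z)=\int_{[0,1]^d}k_{\rm in}(y)\,(a,g)\bigl(2^{-n}(z+y)\bigr)\,\mathrm dy\in\R^w.
\]
The entries of the matrix $k_{\rm in}$ are polynomials of degree at most two in each variable. For $j=n,\dots,j_0+1$ the encoder applies $\mathsf E$ and merges patches:
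\[
\bar v_j=\mathsf E(v_j),\qquad v_{j-1}(z)=\sum_{i\in\{0,1\}^d}W^{\rm merge}_i\,\bar v_j(2z+i).
\]
A network with one hidden layer maps the whole array $v_{j_0}$ to an array $\tilde v_{j_0}$ of the same shape. For $j=j_0+1,\dots,n$ the decoder splits patches, adds a skip connection and applies $\mathsf D$:
\[
\tilde v_j=\mathsf D(v'_j),\qquad v'_j(2z+i)=W_i^{\rm split}\,\tilde v_{j-1}(z)+W^{\rm skip}\,\bar v_j(2z+i).
\]
The output is the continuous function
\[
\sG_n(a,g)(x)=2^{-n}\sum_{z\in\Z^d}W_{\rm out}\tilde v_n(z)\,\phi(2^nx-z)\ \in\ \cS_n.
\]

\begin{definition}
The sequence $(\sG_n)_{n>j_0}$ is a \emph{hierarchical transformer}. Its parameters depend on neither $j$ nor $n$. It is \emph{aligned} if it has no shifted layer. We write $\sG(a,g)=\lim_n\sG_n(a,g)$ when this limit exists in $H^1$.
\end{definition}

For fixed parameters, evaluation costs $O(N)$ operations once the patch integrals are given.

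\begin{remark}[A Single Scale of Patches]\label{rem:laminate}
Laminates show that the three operators of \citet{ckls}, with fixed weights and a fixed grid of patches, cannot approximate $\sG^\dagger$ uniformly. Let $\xi$ be $1$-periodic and equal to $1$ and $\kappa^{-1}$ on the two halves of a period. Take $a(x)=\xi(kx_i)$ with $i=1$ or $2$, and $g=\sin(2\pi x_1)\be_1$. Let $k\to\infty$ through multiples of the number of patches per side. Every hidden state is, up to a uniform $o(1)$, a function of $(x,\xi(kx_i))$ that is continuous on each patch and independent of $i$ and $k$. Indeed, pointwise maps and combinations of patches preserve this form, and each integral tends to its average over the two values of $\xi$. So the outputs for $i=1,2$ have the same weak limit. The solutions have different limits, since the effective conductivity along $\be_1$ is the harmonic mean of $\xi$ for $i=1$ and the arithmetic mean for $i=2$ \citep{jko}.
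\end{remark}

\section{Uniform Approximation by Hierarchical Transformers}\label{sec:main}

\subsection{Darcy Flow}

\begin{theorem}\label{thm:darcy}
Let $\kappa>1$ and $0<\epsilon<1/2$. There is a hierarchical transformer with $j_0=0$ and at most
\[
C\bigl(\sqrt\kappa\,\log(2\kappa/\epsilon)\bigr)^{C},\qquad C=C(d),
\]
parameters such that, for all $a\in\cA_\kappa$, $g\in L^2(\T^d;\R^d)$ and $n\ge1$,
\begin{equation}\label{eq:main}
\|\sG_n(a,g)-\sG^\dagger_n(a,g)\|_{H^1}\le\epsilon\|g\|.
\end{equation}
The limit $\sG(a,g)$ exists for all these inputs, is linear in $g$, and satisfies
\[
\sup_{a\in\cA_\kappa}\ \sup_{\|g\|\le1}\|\sG(a,g)-\sG^\dagger(a,g)\|_{H^1}\le\epsilon.
\]
\end{theorem}

\begin{proof}
See Appendices~\ref{app:est}--\ref{app:darcy}.
\end{proof}

The proof has two parts. First, a fixed number of multilevel iterations is rearranged into one pass from fine to coarse and one pass back, with tokens of fixed dimension. Second, the products in this recursion are replaced by gated products. Adding the resulting errors scale by scale would give a bound that grows with $n$. In a basis that separates constants from oscillations, however, the errors satisfy a Carleson condition, and their total effect is small independently of $n$.

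\begin{remark}[Queries and Keys]
The construction uses no feed-forward nonlinearity. If $f$ is Lipschitz, nonzero queries and keys are necessary for \eqref{eq:main} when $\epsilon$ is small. Without them $\sG_n$ is globally Lipschitz in the patch integrals. Its outputs for $a=\Id$ and $a=\kappa^{-1}\Id$ then stay a bounded distance apart as $g$ is scaled up, while the solutions separate linearly.
\end{remark}

\subsection{Universal Approximation}

Let $\sR_a$ be the inverse of $-\nabla\cdot a\nabla$ on the space $L^2_0$ of mean-zero functions, and put
\[
\rho(a,a')=\|\sR_a-\sR_{a'}\|_{L^2_0\to L^2_0}.
\]
Convergence in $\rho$ is the $G$-convergence of homogenization theory \citep{spagnolo,jko}. In the next statement the network is run with $g=0$.

\begin{theorem}\label{thm:ua}
Let $\cA\subseteq\cA_\kappa$ be any subset, and let $\Psi:\cA\to L^2(\T^d)$ be uniformly continuous with respect to $\rho$. For every $\epsilon>0$ there is a hierarchical transformer whose limit $\sG$ exists on $\cA$ and satisfies
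\[
\sup_{a\in\cA}\|\sG(a,0)-\Psi(a)\|\le\epsilon.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ua}.
\end{proof}

For example, $a\mapsto\vartheta(\sR_a)u_0$ satisfies the hypothesis for any $u_0\in L_0^2$ and any continuous $\vartheta:[0,\infty)\to\R$, by polynomial approximation of $\vartheta$. The choices $\vartheta(r)=e^{-t/r}$ and $\vartheta(r)=\sqrt r\sin(t/\sqrt r)$ give solutions of the heat and wave equations in the medium $a$.

\subsection{Aligned Windows}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\kappa>1$. There are a smooth $g$ and constants $c,C>0$, depending only on $d$ and $\kappa$, with the following property. For every aligned hierarchical transformer of width $w$ and every $n\ge j_0+C\log(2w)$, some scalar $a\in\cA_\kappa$, constant on the cells of level $n$, satisfies
\[
\|\sG_n(a,g)-\sG^\dagger_n(a,g)\|\ \ge\ c\min\Bigl\{1,\ \frac{n-j_0}{w^{1/(d-1)}}\Bigr\}.
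\]
This remains true if the layers, merges and splits are replaced by arbitrary continuous maps on the same aligned windows, depending on $n$, the level and the window, and the bottleneck by an arbitrary map. It also holds with $\sG^\dagger$ in place of $\sG_n^\dagger$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Every fixed aligned network therefore has worst-case error at least $c$ on all sufficiently fine meshes. In the range covered by the theorem, accuracy $\epsilon<c$ requires $w\ge(c(n-j_0)/\epsilon)^{d-1}$. With shifts, the width is independent of $n$ and polylogarithmic in $1/\epsilon$.

The obstruction lies at patch boundaries. Inclusions facing each other across a boundary interact, and a token of width $w$ cannot report the amplitudes of many more than $w$ of them. The loss at one scale is small, but it can be given the same sign at every scale.

\section{Conclusions}

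Recursive patching with shifted windows removes the compactness hypothesis from the approximation of Darcy flow at bounded contrast, and of all operators that are uniformly continuous under homogenization. Aligned windows do not suffice. These are statements about representation, and several questions remain.
\begin{enumerate}
\item The weights are constructed and the linear operations are exact. We prove nothing about training, rounding or layer normalization.
\item Theorem~\ref{thm:lower} treats a single encoder--decoder. We do not know whether it extends to a fixed number of them in sequence, or whether its exponent is optimal.
\item Nonlinear constitutive laws and unbounded contrast would require a different recursion.
\end{enumerate}

\appendix

\section{Proofs of the Approximation Theorems}\label{app:upper}

\subsection{Multilevel Estimates}\label{app:est}

In this subsection we work on $\R^d$. Indices $\lambda=(j,z)$ and $\mu$ run over all levels $j\ge1$ and all $z\in\Z^d$. Let $\cX_j$ consist of the vector fields whose components are multilinear on each cell of level $j$, with no continuity imposed. Let $\Pi_j$ be the cellwise orthogonal projection onto $\cX_j$. For $e\in\cX_0$ put $e_\lambda(x)=2^{jd/2}e(2^jx-z)$. Set
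\[
\psi=\nabla\phi,\qquad \phi_\lambda(x)=2^{j(d/2-1)}\phi(2^jx-z),\qquad B^k_\lambda=2^{-j}\bigl(z+[-k-1,k+1]^d\bigr).
\]
Then $\psi_\lambda=\nabla\phi_\lambda$ lies in $\cX_j$, has mean zero and is supported in $B_\lambda^0$. We call $(\zeta_\lambda)$ \emph{Bessel with bound $A$} if $\sum_\lambda\ip{\zeta_\lambda}{F}^2\le A^2\|F\|^2$ for all $F\in L^2$. Constants here depend only on $d$, the box sizes and the fixed fields $e$.

\begin{lemma}\label{lem:ao}
Let $e\in\cX_0$ have compact support and mean zero. Let $\zeta_\mu\in\cX_{|\mu|}$ be supported in $B^k_\mu$, with $\|\zeta_\mu\|\le1$. Then the matrices $\one_{|\lambda|\ge|\mu|}\ip{e_\lambda}{\zeta_\mu}$ and $\one_{|\lambda|>|\mu|}\ip{e_\lambda}{\zeta_\mu}$ have norm at most $C$ on $\ell^2$. In particular, $(e_\lambda)$ is Bessel.
\end{lemma}

\begin{proof}
Let $F\in\cX_i\cap L^2$ and $j\ge i$. We claim that
\begin{equation}\label{eq:ao}
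\sum_{|\lambda|=j}\ip{e_\lambda}{F}^2\le C2^{-(j-i)}\|F\|^2.
\end{equation}
If $e_\lambda$ is supported in one cell $I$ of level $i$, subtracting a constant from $F$ gives
$\ip{e_\lambda}{F}^2\le C2^{-jd}4^{-(j-i)}\sup_I|F|^2$.
The supports of the other $e_\lambda$ have bounded overlap and cover at most a fraction $C2^{-(j-i)}$ of each $I$. Since $|I|\sup_I|F|^2\le C\int_I|F|^2$, the claim follows.

By bounded overlap, $\|\sum_{|\mu|=i}c_\mu\zeta_\mu\|\le C\|c\|_{\ell^2}$. So the block of the matrix with $|\lambda|=j$ and $|\mu|=i$ has norm at most $C2^{-(j-i)/2}$. The blocks with a given value of $j-i$ form a direct sum, and we add over these values. Taking $\zeta_\mu=e_\mu/\|e\|$ shows that the Gram matrix of $(e_\lambda)$ is bounded, which is the Bessel property.
\end{proof}

Lemma~\ref{lem:ao} and $\|\phi_\lambda\|\le C2^{-|\lambda|}$ give
\begin{equation}\label{eq:synth}
\Bigl\|\sum_\lambda x_\lambda\phi_\lambda\Bigr\|_{H^1(\R^d)}\le C\|x\|_{\ell^2}.
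\end{equation}

For each $k\ge0$, fix an orthonormal basis $\cE_k$ of the fields in $\cX_0$ supported in $[-k-1,k+1]^d$. We choose it so that $d$ of its elements are constant multiples of $\be_1,\dots,\be_d$ on this box. All its other elements then have mean zero.

A \emph{$k$-family} is a sequence $\alpha=(\alpha_\lambda)$ with $\alpha_\lambda\in\cX_{|\lambda|}$ supported in $B_\lambda^k$. Its coordinates are $\alpha_\lambda[e]=\ip{\alpha_\lambda}{e_\lambda}$ for $e\in\cE_k$. Define
\[
|\alpha|_F^2=\sum_\lambda\sum_{e\in\cE_k}\alpha_\lambda[e]^2\ip{e_\lambda}{F}^2,\qquad
\tn\alpha=\sup_{\|F\|\le1}|\alpha|_F.
\]
Testing with $F=e_\lambda$, and using Cauchy--Schwarz in $e$, we find
\begin{equation}\label{eq:basic}
|\alpha_\lambda[e]|\le\tn\alpha,\qquad\sum_\lambda\ip{\alpha_\lambda}{F}^2\le C|\alpha|_F^2.
\end{equation}
We say that $\alpha^{(n)}\to\alpha$ \emph{strongly} if the norms $\tn{\alpha^{(n)}}$ are bounded and $|\alpha^{(n)}-\alpha|_F\to0$ for each $F\in L^2$.

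This norm is suited to relative errors in the coordinates. Let $\hat\alpha$ be the family with coordinates $\sigma_\tau(\alpha_\lambda[e])$, where $\sigma_0$ is the identity. The function $\sigma_\tau$ is $1$-Lipschitz, vanishes at $0$ and satisfies $|\sigma_\tau(y)-y|\le\tau^2|y|^3$. Hence
\begin{equation}\label{eq:gate}
\tn{\hat\alpha}\le\tn\alpha,\qquad|\hat\alpha-\hat\beta|_F\le|\alpha-\beta|_F,\qquad\tn{\hat\alpha-\alpha}\le\tau^2\tn\alpha^3.
\end{equation}

\begin{lemma}\label{lem:carleson}
Let $(\zeta_\lambda)$ be Bessel with bound $A$, with $\zeta_\lambda$ supported in $B^k_\lambda$. Then $\alpha_\lambda=\Pi_{|\lambda|}\zeta_\lambda$ is a $k$-family with $\tn\alpha\le CA$. If a sequence $\zeta^{(n)}$ satisfies these hypotheses with a common $A$, and $\sum_\lambda\ip{\zeta^{(n)}_\lambda}{F}^2\to0$ for all $F$, then $\alpha^{(n)}\to0$ strongly.
\end{lemma}

\begin{proof}
We have $\alpha_\lambda[e]=\ip{\zeta_\lambda}{e_\lambda}$, which is at most $A$ in absolute value. By Lemma~\ref{lem:ao}, the mean-zero elements of $\cE_k$ contribute at most $CA^2\|F\|^2$ to $|\alpha|_F^2$. The constant element in direction $\be_i$ contributes
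\begin{equation}\label{eq:const}
\sum_\lambda c_\lambda\Bigl(\frac1{|B^k_\lambda|}\int_{B^k_\lambda}F\cdot\be_i\Bigr)^2,\qquad c_\lambda=\Bigl(\int\zeta_\lambda\cdot\be_i\Bigr)^2.
\end{equation}
For a cell $I$, let $I^*$ be its concentric dilate by $2k+3$. Then
\[
\sum_{I_\lambda\subseteq I}c_\lambda=\sum_{I_\lambda\subseteq I}\ip{\zeta_\lambda}{\one_{I^*}\be_i}^2\le CA^2|I|.
\]
The average in \eqref{eq:const} is at most $\inf_{I_\lambda}F^*$ in absolute value, where $F^*$ is the Hardy--Littlewood maximal function over cubes. Summing the last display over the maximal cells contained in $\{F^*>t\}$, we see that the indices with $\inf_{I_\lambda}F^*>t$ have total weight at most $CA^2|\{F^*>t\}|$. Integration against $2t\,\mathrm dt$ bounds \eqref{eq:const} by $CA^2\|F^*\|^2\le CA^2\|F\|^2$.

In the second statement each coordinate tends to zero. The mean-zero contribution therefore tends to zero by dominated convergence. If $F$ is bounded with compact support, \eqref{eq:const} is at most $\|F\|_\infty^2\sum_\lambda\ip{\zeta_\lambda^{(n)}}{\one_E\be_i}^2$ for a fixed bounded set $E$, and this tends to zero. Density and the uniform bound give the result for all $F$.
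\end{proof}

For a $p$-family $\alpha$ and a $q$-family $\beta$, define
\[
L^{>}[\alpha]_{\lambda\mu}=\one_{|\mu|>|\lambda|}\ip{\psi_\lambda}{\alpha_\mu},\qquad
(\alpha\star_>\beta)_\lambda=\Pi_{|\lambda|}\sum_\mu L^>[\alpha]_{\lambda\mu}\,\beta_\mu.
\]
Define $L^\ge$ and $\star_\ge$ in the same way with $|\mu|\ge|\lambda|$.

\begin{lemma}\label{lem:star}
For either choice of inequality, and families of finite norm, $\alpha\star\beta$ is a $(p+q+1)$-family and
\[
\|L[\alpha]\|_{\ell^2\to\ell^2}\le C\tn\alpha,\qquad\tn{\alpha\star\beta}\le C\tn\alpha\,\tn\beta.
\]
If $\alpha^{(n)}\to\alpha$ and $\beta^{(n)}\to\beta$ strongly, then $L[\alpha^{(n)}]\to L[\alpha]$ and $L[\alpha^{(n)}]^*\to L[\alpha]^*$ in the strong operator topology, and $\alpha^{(n)}\star\beta^{(n)}\to\alpha\star\beta$ strongly.
\end{lemma}

\begin{proof}
The full matrix $\ip{\psi_\lambda}{\alpha_\mu}$ has norm at most $C\tn\alpha$, because both families are Bessel. It differs from $L[\alpha]$ by a matrix covered by Lemma~\ref{lem:ao}. This proves the first bound.

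Put $\zeta_\lambda=\sum_\mu L[\alpha]_{\lambda\mu}\beta_\mu$. The sum converges in $L^2$, and
\begin{equation}\label{eq:analysis}
\bigl(\ip{\zeta_\lambda}{F}\bigr)_\lambda=L[\alpha]\bigl(\ip{\beta_\mu}{F}\bigr)_\mu.
\end{equation}
So $(\zeta_\lambda)$ is Bessel with bound $C\tn\alpha\,\tn\beta$. If $L[\alpha]_{\lambda\mu}\ne0$, then $B_\mu^p$ and $B_\lambda^0$ share a cell of level $|\mu|\ge|\lambda|$. The index of any cell of $B^q_\mu$ differs from the index of that cell by at most $p+q+1$ in each coordinate. Hence $\zeta_\lambda$ is supported in $B_\lambda^{p+q+1}$, and Lemma~\ref{lem:carleson} gives the second bound.

Column $\mu$ of $L[\alpha^{(n)}-\alpha]$ has norm at most $C\|\alpha^{(n)}_\mu-\alpha_\mu\|$, and row $\lambda$ has norm at most $C|\alpha^{(n)}-\alpha|_{\psi_\lambda}$. Both tend to zero. With the uniform bound, this gives convergence of the matrices and their adjoints. By \eqref{eq:basic} and \eqref{eq:analysis}, the second part of Lemma~\ref{lem:carleson} now applies to $\zeta^{(n)}-\zeta$.
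\end{proof}

\subsection{Polynomial Approximation of the Solution}

Put $\Gamma_jF=\sum_{|\lambda|=j}\ip{\psi_\lambda}{F}\psi_\lambda$. This local operator also acts on periodic fields, and $\Gamma_j=\Pi_j\Gamma_j\Pi_j$. At resolution $n\le\infty$ we write
\[
\Gamma_{\le j}=\sum_{1\le i\le j}\Gamma_i,\qquad\Gamma_{>j}=\sum_{j<i\le n}\Gamma_i,\qquad\Gamma=\Gamma_{>0}.
\]
Apply Lemma~\ref{lem:ao} to the restriction of a periodic field to $[-1,2]^d$. It shows that these operators are uniformly bounded on $L^2(\T^d;\R^d)$ and converge strongly as $n\to\infty$. The next lemma is a form of the known optimality of the BPX preconditioner \citep{bpx,oswald}. We include the periodic proof.

\begin{lemma}\label{lem:poly}
For $0<\eta<1/2$ there are $M\le C_d\sqrt\kappa\log(2\kappa/\eta)$ and real numbers $\gamma_0,\dots,\gamma_M$ such that
\[
\Bigl\|\nabla\sG_n^\dagger(a,g)-\sum_{k=0}^M\gamma_k\,\Gamma(a\Gamma)^kg\Bigr\|\le\eta\|g\|
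\]
for all $a\in\cA_\kappa$, all $g$ and all $1\le n\le\infty$, where $\sG_\infty^\dagger=\sG^\dagger$.
\end{lemma}

\begin{proof}
It suffices to treat finite $n$ and pass to the limit. Let $P_j$ be the $L^2$ projection onto $\cS_j$, and note that $\cS_0$ consists of the constants. For mean-zero $v\in\cS_n$ write $(P_j-P_{j-1})v=\sum_{|\lambda|=j}c_\lambda\phi_\lambda$. Split $v$ at frequency $2^j$ and apply the estimate $\|v'-P_{j-1}v'\|\le C4^{-j}\|\nabla^2v'\|$ to its low-frequency part $v'$. Summing over one period and using the stability of the nodal basis,
\[
\sum_\lambda c_\lambda^2\le C\sum_{j\ge1}4^j\|v-P_{j-1}v\|^2
\le C\sum_{\xi\in\Z^d}|\mathcal Fv(\xi)|^2\sum_{j\ge1}4^j\min\{1,16^{-j}|\xi|^4\}\le C\|\nabla v\|^2,
\]
where $\mathcal Fv(\xi)$ are the Fourier coefficients. Since $\|\nabla v\|^2=\sum_\lambda c_\lambda\ip{\psi_\lambda}{\nabla v}$, Cauchy--Schwarz gives $\ip{\Gamma\nabla v}{\nabla v}\ge c\|\nabla v\|^2$. The operator $\Gamma$ is symmetric with range in $\nabla\cS_n$. Thus $c\sP\le\Gamma\le C\sP$, where $\sP$ is the orthogonal projection onto $\nabla\cS_n$.

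For $F\in\nabla\cS_n$ we have $\kappa^{-1}\ip{aF}{F}\le\|\sP aF\|^2\le\ip{aF}{F}$. So $\Gamma a$ is self-adjoint on $\nabla\cS_n$ for the inner product $\ip{a\,\cdot}{\cdot}$, with spectrum in $[c/\kappa,C]$. A rescaled Chebyshev polynomial $\pi(t)=1-t\sum_{k\le M}\gamma_kt^k$, with $M$ as stated, is at most $\eta/\kappa$ in absolute value on this interval. For $u=\sG_n^\dagger(a,g)$ the Galerkin equations give $\Gamma a\nabla u=\Gamma g$. The error in the statement is therefore $\pi(\Gamma a)\nabla u$. Since $\ip{a\nabla u}{\nabla u}\le\kappa\|g\|^2$, its norm is at most $\eta\|g\|$.
\end{proof}

\subsection{Evaluation in One Pass}

Fix $n<\infty$ and $\tau\ge0$. For $0\le k\le M$ we define operators $T_j^k$ on $\cX_j$ and fields $r_j^k\in\cX_j$. We start from
\[
T_n^0=\Pi_na\Pi_n,\qquad r_n^0=\Pi_ng,\qquad T_n^k=0,\quad r_n^k=0\quad(k\ge1).
\]
Below, $\sum_{p,q}$ runs over $p,q\ge0$ with $p+q=k-1$, and is empty for $k=0$. We write $(\alpha\otimes\beta)F=\alpha\ip\beta F$.

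\emph{From fine to coarse.} For $j=n,\dots,1$, and within each level for $k=0,\dots,M$, compute for $|\lambda|=j$
\begin{equation}\label{eq:up}
\begin{aligned}
\alpha^k_\lambda&=T_j^k\psi_\lambda,&s^k_\lambda&=\ip{\psi_\lambda}{r_j^k},\\
\bar T_j^k&=T_j^k+\sum_{p,q}\sum_{|\mu|=j}\hat\alpha^p_\mu\otimes\beta^q_\mu,\qquad&
\bar r_j^k&=r_j^k+\sum_{p,q}\sum_{|\mu|=j}\hat\alpha_\mu^p\,y_\mu^q,\\
\beta_\lambda^k&=(\bar T_j^k)^*\psi_\lambda,&y_\lambda^k&=\ip{\psi_\lambda}{\bar r_j^k},\\
T_{j-1}^k&=\Pi_{j-1}\bar T_j^k\Pi_{j-1},&r_{j-1}^k&=\Pi_{j-1}\bar r_j^k.
\end{aligned}
\end{equation}
By induction, $T_j^k$ and $\bar T_j^k$ couple only cells whose indices differ by at most $k$ in each coordinate. Indeed, this property puts the supports of $\alpha^p_\mu$ and $\beta^q_\mu$ in $B^p_\mu$ and $B^q_\mu$. So $\hat\alpha_\mu^p$ is defined using $\cE_p$, and $\hat\alpha^p_\mu\otimes\beta_\mu^q$ has bandwidth $p+q+1=k$. Passing to level $j-1$ does not increase the bandwidth.

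\emph{From coarse to fine.} Put $U_0^k=0$. For $j=1,\dots,n$, and within each level for $k=0,\dots,M$, compute for $|\lambda|=j$
\begin{equation}\label{eq:down}
x_\lambda^k=s_\lambda^k+\sum_{p,q}\ip{\hat\alpha_\lambda^p}{\nabla U_j^q},\qquad
U_j^k=U_{j-1}^k+\sum_{|\lambda|=j}x_\lambda^k\phi_\lambda.
\end{equation}
The result is $U_{n,\tau}=\sum_k\gamma_kU_n^k$. It is linear in $g$.

\begin{lemma}\label{lem:exact}
For $\tau=0$ and periodic data, $\nabla U_n^k=\Gamma(a\Gamma)^kg$ and $U_n^k$ has mean zero.
\end{lemma}

\begin{proof}
For operators $X$ and $Y$, sorting words by the leftmost occurrence of $Y$ gives
\begin{equation}\label{eq:words}
\bigl(a(X+Y)\bigr)^k=(aX)^k+\sum_{p,q}(aX)^pa\,Y\,\bigl(a(X+Y)\bigr)^q.
\end{equation}
Take $X=\Gamma_{>j}$ and $Y=\Gamma_j$. The sums over $\mu$ in \eqref{eq:up} are $T_j^p\Gamma_j\bar T_j^q$ and $T_j^p\Gamma_j\bar r_j^q$. Induction, downward in $j$ and upward in $k$, therefore gives
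\begin{equation}\label{eq:Texact}
T_j^k=\Pi_j(a\Gamma_{>j})^ka\,\Pi_j,\qquad r_j^k=\Pi_j(a\Gamma_{>j})^kg,
\end{equation}
together with the same formulas for $\bar T_j^k,\bar r_j^k$ with $\Gamma_{>j-1}$ in place of $\Gamma_{>j}$. In particular, $T_j^k$ is symmetric.

Next take $X=\Gamma_{>j}$ and $Y=\Gamma_{\le j}$, apply \eqref{eq:words} to $g$, and pair with $\psi_\lambda$ for $|\lambda|=j$. The range of $\Gamma_{\le j}$ lies in $\cX_j$, so
\[
\ip{\psi_\lambda}{(a\Gamma)^kg}=s_\lambda^k+\sum_{p,q}\ip{\alpha_\lambda^p}{\Gamma_{\le j}(a\Gamma)^qg}.
\]
Comparison with \eqref{eq:down} shows, by induction on $k$, that $x_\lambda^k=\ip{\psi_\lambda}{(a\Gamma)^kg}$ and $\nabla U_j^k=\Gamma_{\le j}(a\Gamma)^kg$. Finally, $\sum_{|\lambda|=j}\psi_\lambda=0$. So the $x_\lambda^k$ of each level sum to zero over a period, and $U_n^k$ has mean zero.
\end{proof}

\begin{lemma}\label{lem:stable}
There is a constant $C$, depending only on $d$, $M$ and the $\gamma_k$, such that
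\[
\|U_{n,\tau}-U_{n,0}\|_{H^1(\T^d)}\le C\tau^2\|g\|_{L^2(\T^d)}
\]
for all $n$, $\tau$ and $a\in\cA_\kappa$. The matrix entries of $T_j^k$ in orthonormal cell bases are bounded by $C$ and differ from their values at $\tau=0$ by at most $C\tau^2$. For fixed $\tau,a,g$, these entries converge as $n\to\infty$, and $U_{n,\tau}$ converges in $H^1$.
\end{lemma}

\begin{proof}
First let $g\in L^2(\R^d;\R^d)$. Set all quantities with $|\lambda|>n$ to zero. Then
\[
\alpha_\lambda^0=\beta_\lambda^0=\one_{|\lambda|\le n}\,\Pi_{|\lambda|}(a\psi_\lambda),\qquad
x_\lambda^0=y^0_\lambda=s^0_\lambda=\one_{|\lambda|\le n}\ip{\psi_\lambda}{g}.
\]
For $k\ge1$, summing \eqref{eq:up} over the levels gives
\begin{equation}\label{eq:unroll}
T_j^k=\Pi_j\sum_{p,q}\sum_{|\mu|>j}\hat\alpha_\mu^p\otimes\beta_\mu^q\ \Pi_j,\qquad
r_j^k=\Pi_j\sum_{p,q}\sum_{|\mu|>j}\hat\alpha_\mu^p\,y_\mu^q.
\end{equation}
The barred quantities are given by the same sums over $|\mu|\ge j$. For $k\ge1$ the whole computation is therefore
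\begin{equation}\label{eq:closed}
\begin{gathered}
\alpha^k=\sum_{p,q}\beta^q\star_>\hat\alpha^p,\qquad\beta^k=\sum_{p,q}\hat\alpha^p\star_\ge\beta^q,\\
y^k=\sum_{p,q}L^\ge[\hat\alpha^p]\,y^q,\qquad s^k=\sum_{p,q}L^>[\hat\alpha^p]\,y^q,\qquad
x^k=s^k+\sum_{p,q}L^\ge[\hat\alpha^p]^*x^q.
\end{gathered}
\end{equation}
This recursion has $M$ steps, and $n$ enters only through its initial values.

The family $(a\psi_\lambda)$ is Bessel with a bound independent of $a$. Hence $\tn{\alpha^0}\le C$ by Lemma~\ref{lem:carleson}, and $\|x^0\|_{\ell^2}\le C\|g\|$ by Lemma~\ref{lem:ao}. By Lemma~\ref{lem:star}, all operations in \eqref{eq:closed} other than $\alpha\mapsto\hat\alpha$ are sums and bounded bilinear maps. Induction on $k$, using \eqref{eq:gate}, bounds $\alpha^k,\beta^k$ by $C$ in $\tn\cdot$ and bounds $x^k,y^k,s^k$ by $C\|g\|$ in $\ell^2$. Moreover,
\[
\tn{\hat\alpha^p(\tau)-\alpha^p(0)}\le C\tau^2+\tn{\alpha^p(\tau)-\alpha^p(0)}.
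\]
A second induction shows that the families differ from their values at $\tau=0$ by at most $C\tau^2$, and the sequences by at most $C\tau^2\|g\|$.

As $n\to\infty$, the family $\alpha^0=\beta^0$ converges strongly and $x^0$ converges in $\ell^2$, because the omitted terms are tails of convergent series. Lemma~\ref{lem:star} and \eqref{eq:gate} carry this convergence through \eqref{eq:closed}. The claims about $U_{n,\tau}$, on $\R^d$, follow from \eqref{eq:synth}. Those about $T_j^k$ follow from \eqref{eq:unroll}, \eqref{eq:basic} and Cauchy--Schwarz, the case $T^0_j=\Pi_ja\Pi_j$ being immediate.

Each matrix in \eqref{eq:closed} links only indices whose boxes meet, and all boxes have side at most $M+1$. So $U_{n,\tau}$ on $[0,1]^d$ depends only on the restriction of $g$ to a bounded set $E$, determined by $d$ and $M$. For periodic $g$, apply the preceding argument to $\one_Eg$.
\end{proof}

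\subsection{Proof of the Darcy Approximation Theorem}\label{app:darcy}

\begin{proof}[Proof of Theorem~\ref{thm:darcy}]
Apply Lemma~\ref{lem:poly} with $\eta=\epsilon/4$. Lemma~\ref{lem:exact} and the Poincar\'e inequality give $\|U_{n,0}-\sG_n^\dagger(a,g)\|_{H^1}\le\epsilon\|g\|/2$. Choose $\tau>0$ with $C\tau^2\le\epsilon/2$ in Lemma~\ref{lem:stable}. All the estimates in the theorem, and the existence of the limit, follow once we construct a hierarchical transformer with $\sG_n=U_{n,\tau}$.

Fix an orthonormal basis of the multilinear fields on the unit cell, and rescale it to every cell. The token $v_j(z)$ stores, for each $k\le M$, the block row of $T_j^k$ belonging to $I_{(j,z)}$ and the coefficients of $r_j^k$ on that cell. By the bandwidth bound these are $O(M^{d+1})$ numbers. At level $j$ we multiply all coefficients and inner products that depend on $g$ by $2^{jd/2}$, and we store $U_j^k$ through the nodal values $2^jU_j^k(2^{-j}z)$. With these normalizations, no coefficient in \eqref{eq:up} or \eqref{eq:down} depends on $j$.

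The entries of $v_n(z)$ are integrals of the rescaled patch against polynomials of degree at most two in each variable, as required. The last line of \eqref{eq:up} computes the token of a cell as a linear function of the block rows and coefficients of its children. It is therefore a merge.

The only nonlinear operations in the rest of \eqref{eq:up} and in \eqref{eq:down} multiply $\sigma_\tau(\alpha^p_\lambda[e])$ by $\beta_\lambda^q[e']$, by $y_\lambda^q$, or by $\ip{e_\lambda}{\nabla U_j^q}$. These are gated products at the site of $\lambda$. All other operations within a level are convolutions of radius $O(M)$. The arrays are periodic, so this remains true when a stencil wraps around the torus.

The skip connection carries $\alpha^k$ and $s^k$, and the bottleneck returns zero. The split writes twice the stored nodal value into the child with offset $0$ and zero into the other children. A convolution with weights $\phi(m/2)$ then interpolates $U^k_{j-1}$ to level $j$. Finally, $W_{\rm out}$ forms the sum with weights $\gamma_k$.

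The numbers of channels and of operations per level are polynomial in $M$. Lemma~\ref{lem:program} supplies $\mathsf E$ and $\mathsf D$ with the stated number of parameters.
\end{proof}

\subsection{Proof of the Universal Approximation Theorem}\label{app:ua}

\begin{proof}[Proof of Theorem~\ref{thm:ua}]
The operators $\sR_a$ are self-adjoint and uniformly bounded from $L_0^2$ to $H^1$. They are therefore approximated in norm, uniformly in $a$, by their compressions to finitely many Fourier modes. So $(\cA,\rho)$ is totally bounded, and so is $\Psi(\cA)$. Choose $0<\eta<1/2$ such that $\rho(a,a')\le7\eta$ implies $\|\Psi(a)-\Psi(a')\|\le\epsilon/3$. Take $M$ and $\gamma_k$ from Lemma~\ref{lem:poly}, and let $n=\infty$.

For $h,h'\in L_0^2$ of norm at most one, put $g=\nabla(-\Delta)^{-1}h$ and $g'=\nabla(-\Delta)^{-1}h'$. These fields have $L^2$ norm at most one and are bounded in $H^1$, and $\ip{h'}{\sR_ah}=\ip{g'}{\nabla\sG^\dagger(a,g)}$. Since $\psi_\lambda$ has mean zero, the Poincar\'e inequality on its support and Lemma~\ref{lem:ao} give $\|\Gamma_{>j_0}g\|+\|\Gamma_{>j_0}g'\|\le C2^{-j_0}$. For all large $j_0$, uniformly in $a,h,h'$, the number $\ip{h'}{\sR_ah}$ is thus within $2\eta$ of
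\[
\gamma_0\ip{g'}{\Gamma g}+\sum_{k=1}^M\gamma_k\ip{\Gamma_{\le j_0}g'}{a(\Gamma a)^{k-1}\Gamma_{\le j_0}g}.
\]
Fix such a $j_0$, large enough that also $\|\Psi(a)-P_{j_0}\Psi(a)\|\le\epsilon/3$ on $\cA$.

Expand each inner $\Gamma$ as $\Gamma_{>j_0}+\Gamma_{\le j_0}$ and use $\Gamma_{\le j_0}=\Pi_{j_0}\Gamma_{\le j_0}\Pi_{j_0}$. The last display becomes $\ip{h'}{\Phi(m_0(a))h}$. Here $m_0(a)$ is the finite array of entries of the operators $T^k_{j_0}$ in \eqref{eq:Texact}, and $\Phi$ is an operator-valued polynomial independent of $a$.

Use the encoder constructed above, stopped at level $j_0$. By Lemma~\ref{lem:stable}, its output converges as $n\to\infty$ to an array $m_\tau(a)$. This array is uniformly bounded, and lies within $C\tau^2$ of $m_0(a)$ in each entry. For small $\tau$ we obtain $\|\sR_a-\Phi(m_\tau(a))\|\le3\eta$ for all $a$. As $\Phi$ is uniformly continuous on bounded sets, there is $\delta>0$ such that
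\[
|m_\tau(a)-m_\tau(a')|<\delta\quad\Longrightarrow\quad\rho(a,a')\le7\eta.
\]

Cover the compact closure of $m_\tau(\cA)$ by finitely many open balls of radius $\delta$ with centers $m_\tau(a_l)$, $a_l\in\cA$. Let $(\chi_l)$ be a subordinate continuous partition of unity. The continuous map $m\mapsto\sum_l\chi_l(m)P_{j_0}\Psi(a_l)$ takes values in $\cS_{j_0}$, and at $m=m_\tau(a)$ it is within $2\epsilon/3$ of $\Psi(a)$.

Networks with one hidden layer and a continuous non-polynomial activation are dense in the continuous functions on a compact subset of Euclidean space \citep[Theorem~3.1]{pinkus}. So the bottleneck can produce the scaled nodal values of this map, with $L^2$ error at most $\epsilon/3$. Let the decoder only interpolate, with $W^{\rm skip}=0$. The output is then a continuous function of $v_{j_0}$ that does not otherwise depend on $n$. Hence the limit exists and has the required accuracy.
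\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We use two properties of an aligned network. Both hold for the more general maps allowed in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(P1)] The encoder token $v_j(z)$ depends continuously on the patch integrals inside its cell, and on nothing else. For $j<n$ it is a function of the tokens of the children of that cell.
\item[(P2)] For $j_0\le j_1\le n$, the final token $\tilde v_n(z)$ depends only on the array $v_{j_1}$ and on the input in the cell of level $j_1$ containing $I_{(n,z)}$.
\end{enumerate}
We begin with a pair of inclusions whose interaction can be detected by local test fields.

\begin{lemma}\label{lem:atom}
There are $m_0\in\mathbb N$ and $\gamma,\delta>0$, depending only on $d\ge2$, and the following objects supported in $(-1,1)^d$: indicators $b_L,b_R$ of congruent unions of cells of level $m_0$, lying in $\{x_1<0\}$ and $\{x_1>0\}$ respectively; a continuous function $\theta$, multilinear on the cells of level $m_0$; and a smooth divergence-free field $H$. With $b^\pm=b_R\pm b_L$, they satisfy
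\[
\|b^+\be_1-H\|^2\le\gamma,\qquad2\ip{b^-\be_1}{\nabla\theta}-\|\nabla\theta\|^2\ge\gamma+\delta.
\]
\end{lemma}

\begin{proof}
Start with the indicators $b_L,b_R$ of $[-2,-1]\times[0,1]^{d-1}$ and $[1,2]\times[0,1]^{d-1}$. Let $\sP=\nabla\Delta^{-1}\nabla\cdot$ be the orthogonal projection onto gradients in $L^2(\R^d;\R^d)$. Away from the origin, the kernel of its $(1,1)$ entry is a positive multiple of $(|x|^2-dx_1^2)/|x|^{d+2}$. This is negative at every difference of points of the two cubes. Hence
\[
\|\sP(b^-\be_1)\|^2-\|\sP(b^+\be_1)\|^2=-4\ip{b_L\be_1}{\sP(b_R\be_1)}>0.
\]
By the Helmholtz decomposition,
\[
\|\sP F\|^2=\inf_H\|F-H\|^2=\sup_\theta\bigl(2\ip F{\nabla\theta}-\|\nabla\theta\|^2\bigr),
\]
where $H$ and $\theta$ are smooth with compact support and $\nabla\cdot H=0$. Choose $H$ nearly optimal for $b^+\be_1$ and $\theta$ nearly optimal for $b^-\be_1$. Replace $\theta$ by its interpolant on a fine dyadic mesh. Finally, shrink all the objects by a power of two so that they fit in $(-1,1)^d$. The strict gap survives these steps.
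\end{proof}

\begin{lemma}\label{lem:bu}
Let $q\ge2W$ and let $\Xi:[-1,1]^q\to\R^W$ be continuous and odd. Then $\Xi$ has a zero $t$ with $\sum_lt_l^2\ge q/2$.
\end{lemma}

\begin{proof}
For $\xi$ in the unit sphere of $\R^{W+1}$, put $\pi_\xi(l)=\sum_{k=0}^W\xi_kl^k$. At most $W$ of the numbers $|\pi_\xi(1)|,\dots,|\pi_\xi(q)|$ vanish. By compactness, the $(W+1)$-th smallest is at least some $c_0>0$ independent of $\xi$. Let $t_l(\xi)$ be $\pi_\xi(l)/c_0$ clipped to $[-1,1]$. The map $\xi\mapsto t(\xi)$ is continuous and odd, and at least $q-W$ of its coordinates equal $\pm1$. The Borsuk--Ulam theorem gives a zero of $\Xi\circ t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: positions of the inclusions.} Put $W=2^{d-1}w+1$ and $j_1=\max(j_0,1)$. Let $p$ be the least power of two with $p^{d-1}\ge2W$, and let
\[
J=\min\bigl\{p/2,\ \lfloor(n-j_1-\log_2p-m_0)/4\rfloor\bigr\}.
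\]
We have $p\le C_dw^{1/(d-1)}$. If the constant in the hypothesis on $n$ is large enough, then $J\ge1$ and $J\ge c\min\{p,n-j_0\}$.

Consider the cells $I\subset\{0\le x_1<1/2\}$ of the levels $j_1+4i$, $0\le i<J$. If $I$ has side $s$, its \emph{slab} is the set of its points at distance less than $s/(2p)$ from the hyperplane that bisects $I$ perpendicularly to $\be_1$. The slab consists of $p^{d-1}$ cubic \emph{tiles} of side $s/p$. Ignoring null sets, call $I$ \emph{active} if it misses the slabs of all its strict ancestors at these levels.

The descendants $4i'$ levels below a cell that meet its slab fill at most a fraction $1/p+2\cdot16^{-i'}$ of that cell. At each of our levels, the inactive cells therefore fill at most a fraction $J/p+2/15<2/3$ of the half torus. So the slabs of the active cells have total volume at least $J/(6p)$. These slabs are disjoint. An active cell meets no active slab other than its own and those of its descendants.

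Give each active cell an amplitude vector $t\in[-1,1]^{p^{d-1}}$ and a sign. Define $b$ on its $l$th tile as $t_l$ times the copy of $b^\pm$ obtained by mapping $(-1,1)^d$ onto the tile, using the sign of the cell. Put $b=0$ elsewhere, and
\[
a=\kappa^{-1/2}(1+\eta b).
\]
For small $\eta=\eta(d,\kappa)\le1/2$ this coefficient lies in $\cA_\kappa$. By the choice of $J$ it is constant on the cells of level $n$, and the copies of $\theta$ belong to $\cS_n$. We take $g=(1-\chi(x_1))\be_1$, where $\chi$ is smooth, is supported in $(5/8,7/8)$ and has integral one.

\emph{Step 2: two media with the same coarse tokens.} Choose the amplitudes from the finest active cells to the coarsest. Suppose those of the active descendants of $I$ are fixed, and give these descendants the sign $+$. Give $I$ the amplitude $t$ and the sign $+$, and let $m(t)\in\R^{2^{d-1}w}$ list the encoder tokens of the children in the left half of $I$. By (P1), $m$ is continuous and does not depend on any choice not yet made. Apply Lemma~\ref{lem:bu} to $t\mapsto(m(t)-m(-t),\sum_lt_l)$. We obtain an amplitude with
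\[
m(t)=m(-t),\qquad\sum_lt_l=0,\qquad\sum_lt_l^2\ge p^{d-1}/2.
\]

Let $a_+$ and $a_-$ be the media in which all signs are $+$ and all signs are $-$, and let $b_+,b_-$ be the corresponding functions $b$. Pass from $a_+$ to $a_-$ by changing one sign at a time, from the coarsest cells to the finest. When the sign of $I$ changes, its descendants still have sign $+$. The right half of $I$ is unchanged, and the tokens of its left children change from $m(t)$ to $m(-t)$, which is the same. By (P1), the array $v_{j_1}$ never changes. Since $a_+=a_-$ on $\{1/2\le x_1<1\}$, property (P2) gives
\begin{equation}\label{eq:same}
\sG_n(a_+,g)=\sG_n(a_-,g)\qquad\text{on }\{5/8\le x_1\le7/8\}.
\end{equation}

\emph{Step 3: the solutions differ.} Let $\Theta=\sum t_l^2h_l^d$, summed over all tiles of all active cells, where $2h_l$ is the side of the tile. Then
\[
\Theta\ge2^{-d}\frac J{12p},\qquad\|b_\pm\|^2\le2^d\Theta,\qquad\int b_\pm=0.
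\]
Now let $\sP$ be the orthogonal projection onto $\nabla\cS_n$. Place $t_l$ times a copy of $H$ on each tile. The sum is divergence-free, so $\sP$ annihilates it. The corresponding sum of copies of $\nabla\theta$ lies in the range of $\sP$. The tiles are disjoint, so Lemma~\ref{lem:atom} gives
\begin{equation}\label{eq:gap}
\|\sP(b_+\be_1)\|^2\le\gamma\Theta,\qquad\|\sP(b_-\be_1)\|^2\ge(\gamma+\delta)\Theta.
\end{equation}

The field $G=\sP g$ is the cellwise average of $g$. Indeed, that average lies in $\nabla\cS_n$, and $\partial_1v$ is independent of $x_1$ on each cell when $v\in\cS_n$. In particular, $G=\be_1$ on the support of $b$. Let $X=\eta\sP b\sP$, so that $\|X\|\le\eta$. The solution $u=\sG_n^\dagger(a,g)$ satisfies $\nabla u=\sqrt\kappa\,(\Id+X)^{-1}G$. Using $(\Id+X)^{-1}=\Id-X+X^2-X^3(\Id+X)^{-1}$ and $\ip G{XG}=\eta\int b=0$, we get
\[
\int_{\T^d}\chi'(x_1)\,u=\ip g{\nabla u}=\sqrt\kappa\,\bigl(\|G\|^2+\eta^2\|\sP(b\be_1)\|^2+\mathcal R\bigr),\qquad|\mathcal R|\le2\eta^3\|b\|^2.
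\]
Take $\eta\le2^{-d-3}\delta$. By \eqref{eq:gap}, the solutions $u_\pm$ for the two media satisfy
\[
\int_{\T^d}\chi'(x_1)(u_--u_+)\ge\tfrac12\sqrt\kappa\,\eta^2\delta\,\Theta\ge c\,\frac Jp.
\]
By \eqref{eq:same}, the corresponding integral for the network outputs is zero. So for one of the two media the $L^2$ error is at least $cJ/(2p\|\chi'\|)$, which is the stated bound. Step 3 is unchanged if $\sP$ projects onto all periodic gradients, in which case $G=g$. This proves the statement for $\sG^\dagger$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Beylkin et~al.(1991)]{bcr} G.~Beylkin, R.~Coifman and V.~Rokhlin. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem[Bhattacharya et~al.(2024)]{bhattacharya} K.~Bhattacharya, N.~B. Kovachki, A.~Rajan, A.~M. Stuart and M.~Trautner. Learning homogenization for elliptic operators. \emph{SIAM J. Numer. Anal.}, 62, 2024.

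\bibitem[Bramble et~al.(1990)]{bpx} J.~H. Bramble, J.~E. Pasciak and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55, 1990.

\bibitem[Brewster and Beylkin(1995)]{brewster} M.~E. Brewster and G.~Beylkin. A multiresolution strategy for numerical homogenization. \emph{Appl. Comput. Harmon. Anal.}, 2, 1995.

\bibitem[Calvello et~al.(2025)]{ckls} E.~Calvello, N.~B. Kovachki, M.~E. Levine and A.~M. Stuart. Continuum attention for neural operators. \emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2406.06486.

\bibitem[Cao et~al.(2022)]{swinunet} H.~Cao et~al. Swin-Unet: Unet-like pure transformer for medical image segmentation. \emph{ECCV Workshops}, 2022.

\bibitem[Darcet et~al.(2024)]{darcet} T.~Darcet, M.~Oquab, J.~Mairal and P.~Bojanowski. Vision transformers need registers. \emph{ICLR}, 2024.

\bibitem[David and Journ\'e(1984)]{david} G.~David and J.-L. Journ\'e. A boundedness criterion for generalized Calder\'on--Zygmund operators. \emph{Ann. of Math.}, 120, 1984.

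\bibitem[DeVore et~al.(1989)]{devore} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.

\bibitem[Dorobantu and Engquist(1998)]{dorobantu} M.~Dorobantu and B.~Engquist. Wavelet-based numerical homogenization. \emph{SIAM J. Numer. Anal.}, 35, 1998.

\bibitem[Furuya et~al.(2026)]{furuya} T.~Furuya, D.~Mis, I.~Dokmani\'c, M.~V. de~Hoop and M.~Lassas. Function graph transformers universally approximate operators between function spaces. arXiv:2605.17968, 2026.

\bibitem[Gines et~al.(1998)]{gines} D.~Gines, G.~Beylkin and J.~Dunn. LU factorization of non-standard forms and direct multiresolution solvers. \emph{Appl. Comput. Harmon. Anal.}, 5, 1998.

\bibitem[He et~al.(2024)]{mgno} J.~He, X.~Liu and J.~Xu. MgNO: Efficient parameterization of linear operators via multigrid. \emph{ICLR}, 2024.

\bibitem[Hei{\ss} et~al.(2023)]{heiss} C.~Hei{\ss}, I.~G\"uhring and M.~Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.

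\bibitem[Herde et~al.(2024)]{poseidon} M.~Herde et~al. Poseidon: Efficient foundation models for PDEs. \emph{NeurIPS}, 2024.

\bibitem[Jikov et~al.(1994)]{jko} V.~V. Jikov, S.~M. Kozlov and O.~A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.

\bibitem[King(1989)]{king} P.~R. King. The use of renormalization for calculating effective permeability. \emph{Transport in Porous Media}, 4, 1989.

\bibitem[Kovachki et~al.(2023)]{kovachki} N.~Kovachki et~al. Neural operator: Learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Lanthaler et~al.(2023)]{lls} S.~Lanthaler, Z.~Li and A.~M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

\bibitem[Liu et~al.(2021)]{swin} Z.~Liu et~al. Swin transformer: Hierarchical vision transformer using shifted windows. \emph{ICCV}, 2021.

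\bibitem[Liu et~al.(2022)]{hano} X.~Liu, B.~Xu, S.~Cao and L.~Zhang. Mitigating spectral bias for the multiscale operator learning. arXiv:2210.10890, 2022.

\bibitem[Marcati and Schwab(2023)]{marcati} C.~Marcati and C.~Schwab. Exponential convergence of deep operator networks for elliptic partial differential equations. \emph{SIAM J. Numer. Anal.}, 61, 2023.

\bibitem[Moulinec and Suquet(1998)]{moulinec} H.~Moulinec and P.~Suquet. A numerical method for computing the overall response of nonlinear composites with complex microstructure. \emph{Comput. Methods Appl. Mech. Engrg.}, 157, 1998.

\bibitem[Nguyen and Schneider(2025)]{nguyen} B.~H. Nguyen and M.~Schneider. Universal Fourier neural operators for micromechanics. Preprint, 2025.

\bibitem[Oswald(1994)]{oswald} P.~Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, 1994.

\bibitem[Owhadi(2017)]{owhadi} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Review}, 59, 2017.

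\bibitem[Pinkus(1999)]{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.

\bibitem[Ryali et~al.(2023)]{hiera} C.~Ryali et~al. Hiera: A hierarchical vision transformer without the bells-and-whistles. \emph{ICML}, 2023.

\bibitem[Spagnolo(1968)]{spagnolo} S.~Spagnolo. Sulla convergenza di soluzioni di equazioni paraboliche ed ellittiche. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.

\bibitem[Vidal(2007)]{vidal} G.~Vidal. Entanglement renormalization. \emph{Phys. Rev. Lett.}, 99, 2007.

\bibitem[Yan et~al.(2026)]{yan} H.~Yan, Z.~Shi, Y.~Xi, P.~Chen and W.~Liao. Neural scaling laws of transformer operator network. arXiv:2609.33533, 2026.

\end{thebibliography}

\end{document}
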